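# Optimal Distortion of the Fréchet Distance with a Frozen Encoder and a Gaussian Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet Audio Distance (FAD) replaces the squared 2-Wasserstein distance by a comparison of two moments of a frozen encoder. We determine how much this must lose when the reference is Gaussian, the test distribution has finite second moment, and features may lie in a Hilbert space. For every non-degenerate Gaussian reference we construct a single randomised encoder whose FAD equals $W_2^2$ up to absolute constants, for all test distributions and in every dimension. The proof rests on a dimension-free formula: the squared Wasserstein distance to a Gaussian lies between 2 and 12 times the integral of the relative entropy along the Ornstein–Uhlenbeck flow. We then require FAD to stay below $W_2^2$ for every pair of distributions. For the reference $\mathcal N(0,I_d)$ and discrepancies $W_2^2\ge\delta^2d$ with $\delta$ small, the best possible distortion becomes $\Theta(d\log(1/\delta))$, and a deterministic 1-Lipschitz encoder attains it. Kernel mean distances have infinite distortion in the same setting.

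## 1 Introduction

Generative models of audio and images are scored by encoding real and generated samples, fitting a Gaussian to each set, and measuring the Wasserstein distance between the fits [1, 2]. The score depends on the data only through sample averages. This makes it convenient, but raises the concern that it misses failures which optimal transport (OT) would detect.

Jeong [3] organises this concern around two primitives: the *cost*, set by the encoder, and the *coupling*, set by the Gaussian fit. That work observes that $W_2^2$ is a ceiling for FAD, and studies a Gaussian reference with rank-1 contamination for which FAD falls far below it. It then asks experimentally which primitive is responsible. We ask the corresponding mathematical question. If the cost is chosen as well as possible and frozen before the test distribution is seen, how much does the Gaussian coupling still lose?

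We prove three results for Gaussian references. *(i)* The squared Wasserstein distance is equivalent, with absolute constants, to an integral of relative entropies over noise levels (Theorem 1). *(ii)* One frozen, randomised, Hilbert-valued encoder makes FAD equivalent to $W_2^2$, with absolute constants, for every test distribution of finite second moment (Theorem 2). *(iii)* If the ceiling is imposed on all pairs of distributions, the optimal loss for the standard Gaussian at small resolution $\delta$ is of order exactly $d\log(1/\delta)$ (Theorem 3).

## 2 Related work

Gelbrich [4] proved that Gaussian fitting can only decrease $W_2$, also in Hilbert space. Fréchet distances between kernel features were studied in [5]. The features have also been optimised against the generator [6, 7], which differs from freezing them in advance. Vayer and Gribonval [8] identified obstructions to controlling Wasserstein distances by kernel mean distances. Letrouit and Mérigot [9] study the linearised, sliced and kernel mean embeddings on large subsets of Wasserstein space. The linearised embedding preserves distances from its reference, but requires solving an OT problem for each test distribution. For $d\ge3$ the whole space has no bi-Lipschitz embedding into Hilbert space [10]. We know of no earlier determination of the optimal distortion of the Fréchet distance.

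Multiscale descriptions of transport go back at least to the embeddings of $W_1$ in [11]. For $W_2$, the two-sided comparisons with negative Sobolev and Besov norms in [12, 13] need bounds on the densities. Otto and Villani [14] bound $W_2$ by the length of the Ornstein–Uhlenbeck trajectory. That bound adds distances over scales, whereas an equivalence requires adding their squares. Liu [15] estimates the maximal correlation with a Gaussian by a rate–distortion integral, up to constants. Such an estimate does not determine $W_2^2$ up to constants, because the correlation is subtracted from the second moments. Our proof combines the Hopf–Lax method of [16] with the Gaussian change of variables used in [17].

## 3 FAD as an approximation of the Wasserstein distance

### 3.1 Encoders, ceilings and distortion

Write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment. The letters $c,C$ denote positive absolute constants that may change from line to line.

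An *encoder* assigns measurably to each $x\in\mathbb R^d$ a random vector $g(x)$ in a separable Hilbert space, with $\mathbb E\|g(x)\|^2=O(1+|x|^2)$. Its randomness is drawn afresh for each input. It is *deterministic* if it uses none. Let $m_\mu,\Sigma_\mu$ be the mean and covariance of $g(X)$ for $X\sim\mu$. Then

$$\mathrm{FAD}_g(\mu,\nu)=\|m_\mu-m_\nu\|^2+\operatorname{Tr}\bigl(\Sigma_\mu+\Sigma_\nu-2(\Sigma_\mu^{1/2}\Sigma_\nu\Sigma_\mu^{1/2})^{1/2}\bigr).$$

In the setting of [3], $\mathbb R^d$ is the backbone's embedding space and $g$ plays the role of the adapter. The distance $W_2$ always refers to the Euclidean cost on $\mathbb R^d$.

**Ceilings.** An encoder obeys the *global ceiling* if $\mathrm{FAD}_g(\mu,\nu)\le W_2^2(\mu,\nu)$ for all $\mu,\nu\in\mathcal P_2$. A deterministic encoder does so exactly when it is 1-Lipschitz, as one sees from Dirac masses and Gelbrich's inequality. For $\gamma=\mathcal N(0,I_d)$, the *distortion at resolution* $\delta$ is

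$$\operatorname{Dist}_\delta(g)=\sup\left\{\frac{W_2^2(\gamma,\nu)}{\mathrm{FAD}_g(\gamma,\nu)}:\ \nu\in\mathcal P_2,\ W_2^2(\gamma,\nu)\ge\delta^2d\right\}.$$

Thus $\delta$ is a root-mean-square displacement per coordinate.

### 3.2 The Wasserstein distance as an entropy integral

Let $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Put $A=\Sigma^{-1}$, $V(x)=\frac12\langle x,Ax\rangle$ and $\sigma^2=\|\Sigma\|_{\rm op}$. The Ornstein–Uhlenbeck semigroup is

$$P_s\varphi(x)=\mathbb E\,\varphi\bigl(e^{-sA}x+(I-e^{-2sA})^{1/2}Z\bigr)=\int\varphi(z)\,p_s(x,z)\,d\gamma(z),\qquad Z\sim\gamma,$$

with generator $L=\Delta-\langle Ax,\nabla\rangle$. Let $\nu_s=f_s\gamma$ be the law at time $s>0$ of the process started from $\nu$.

**Theorem 1** (Entropy formula for $W_2^2$; proof in Appendix A.1). *For every $d$, every $\Sigma\succ0$ and every $\nu\in\mathcal P_2$,*

$$2\int_0^\infty \mathrm{KL}(\nu_s\|\gamma)\,ds\ \le\ W_2^2(\gamma,\nu)\ \le\ 12\int_0^\infty \mathrm{KL}(\nu_s\|\gamma)\,ds .$$

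The left inequality is a known consequence of gradient flow theory [18]. Our contribution is the right one. To prove it, we halve a Kantorovich potential and let it diffuse twice as fast as $\nu$. The loss in its dual value is then at most three times a log-Jacobian, whose mean is bounded by the relative entropy.

### 3.3 The Gaussian coupling need lose only a constant

**Theorem 2** (Constant distortion; proof in Appendix A.3). *For every $d$ and every $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, there is a randomised Hilbert-valued encoder $g$, depending only on $\gamma$, such that*

$$c\,W_2^2(\gamma,\nu)\ \le\ \mathrm{FAD}_g(\gamma,\nu)\ \le\ W_2^2(\gamma,\nu)\qquad\text{for all }\nu\in\mathcal P_2 .$$

The test distribution may be discrete, have remote outliers, or be arbitrarily close to $\gamma$.

**Corollary 1.** *Let $\mu=B_\#\gamma$, where $B$ is a bijection of $\mathbb R^d$ with $a|x-x'|\le|B(x)-B(x')|\le\kappa a|x-x'|$ and $a>0$. Then Theorem 2 holds for the reference $\mu$, with $c/\kappa^2$ in place of $c$.*

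Indeed, one uses the encoder $a\,g\circ B^{-1}$. By Caffarelli's contraction theorem [19], applied in both directions, this covers every density $e^{-U}$ with $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$, with $\kappa^2=\beta/\alpha$.

### 3.4 The exact price of a global ceiling

Theorem 2 keeps FAD below $W_2^2$ when one argument is the reference. Requiring this for every pair changes the answer.

**Theorem 3** (Optimal distortion under the global ceiling; proof in Appendices A.4 and A.5). *There is an absolute $\delta_0>0$ such that the following hold for $\gamma=\mathcal N(0,I_d)$, all $d\ge1$ and all $0<\delta\le\delta_0$.*

*(i) Some deterministic 1-Lipschitz Hilbert-valued encoder has $\operatorname{Dist}_\delta(g)\le C\,d\log(1/\delta)$.*

*(ii) Every encoder that obeys the global ceiling, deterministic or randomised, has $\operatorname{Dist}_\delta(g)\ge c\,d\log(1/\delta)$.*

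The test distributions in (ii) are discrete Gaussians on lattices whose duals are good sphere packings. Only very high frequencies distinguish them from $\gamma$, which accounts for the factor $d$. A frozen encoder must also share its Dirichlet energy among all lattice spacings, which accounts for the logarithm.

## 4 Method

### 4.1 A randomised encoder that measures entropy

The covariance term of FAD behaves like a squared Hellinger distance, which is bounded, whereas Theorem 1 calls for relative entropy. We recover the missing logarithm by diluting the test distribution with the reference at rates $2^{-k}$. This is a Hellinger version of the known representation of relative entropy as an integral along mixtures [20].

Let $s_j=2^{-j}\sigma^2$ and $K(z)=d+V(z)$. The feature space is $L^2\bigl((0,\sigma^2]\times\mathbb N_0\times\mathbb R^d\bigr)$, with the product of Lebesgue measure, counting measure and $\gamma$. For $j\ge1$, $k\ge0$ and $y\in\mathbb R^d$, define the vector

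$$\Psi_{jk}(y):\ (t,k',z)\ \mapsto\ \mathbf 1\{s_j<t\le2s_j,\ k'=k\le K(z)\}\,\sqrt{2^k\,p_{t-s_j}(y,z)} .$$

On input $x$, draw $(j,k)$ with probability $q_{jk}=2^{-j-k-1}$. With probability $2^{-k}$ draw $y$ from $p_{s_j}(x,\cdot)\gamma$, and otherwise draw it from $\gamma$. With an independent fair sign, output

$$g(x)=\pm\,q_{jk}^{-1/2}\,\Psi_{jk}(y). \tag{1}$$

An absolute multiple of this encoder satisfies Theorem 2.

### 4.2 A deterministic Lipschitz encoder

Take $\Sigma=I$, so that $s_j=2^{-j}$. For an integer $J\ge1$ put

$$R=\sqrt d+\sqrt{2J},\qquad b(x)=(|x|-R)_+,\qquad w_j^2=s_j\bigl(d+R^2\sqrt{s_j}\bigr),$$

$$g(x)=\Bigl(b(x),\ w_1\sqrt{p_{s_1}(x,\cdot)},\ \dots,\ w_J\sqrt{p_{s_J}(x,\cdot)}\Bigr)\in\mathbb R\oplus L^2(\gamma)^J. \tag{2}$$

This consists of Gaussian kernel features at $J$ bandwidths and one coordinate for remote outliers. With $J$ of order $\log(1/\delta)$, dividing it by its Lipschitz constant gives the encoder of Theorem 3(i).

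## 5 Discussion

Consider the contamination $\nu=(1-\varepsilon)\gamma+\varepsilon\delta_o$ of $\gamma=\mathcal N(0,I_d)$, with $e^{-d}\le\varepsilon\le1/2$. For $|o|$ bounded, [3, Theorem 1(i)] gives $\mathrm{FAD}=O(\varepsilon^2d)$ with the identity encoder. On the other hand $W_2^2\ge c\varepsilon d$ (Appendix A.6), so the encoder of Theorem 2 gives $\mathrm{FAD}_g\ge c\varepsilon d$ without knowing $o$ or $\varepsilon$. The attenuation can therefore be removed while the Gaussian coupling is kept.

Kernel Audio Distance (KAD) [21] uses a kernel mean discrepancy, $\mathrm{MMD}^2(\mu,\nu)=\|m_\mu-m_\nu\|^2$, in place of the Gaussian fit. For such scores no choice of features gives an analogue of Theorem 2. The argument is elementary and in the spirit of [8].

**Proposition 1** (Means alone have infinite distortion; proof in Appendix A.6). *Let $\gamma=\mathcal N(0,I_d)$, and suppose that $\mathrm{MMD}^2(\gamma,\nu)\le W_2^2(\gamma,\nu)$ for all $\nu\in\mathcal P_2$. Then for each $\varepsilon\in(0,1)$ some rank-1 contamination $\nu$ has $W_2^2(\gamma,\nu)\ge d$ and $\mathrm{MMD}^2(\gamma,\nu)\le5\varepsilon d$.*

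## 6 Limitations and future work

The results concern what FAD can express. They do not give efficient estimators, and large feature spaces are unavoidable: finite distortion at resolution $\delta$ requires at least $(2e\delta^2)^{-d/4}-2$ output coordinates (Appendix A.6).

Some assumption on the reference is also needed. Let it be uniform on two points at unit distance, and move mass $t$ from one to the other. Then $W_2^2=t$, while every encoder has $\mathrm{FAD}_g=O(t^2)$ (Appendix A.6).

We do not know whether Theorem 2 holds with a deterministic encoder, or for all log-concave references with an absolute constant. The constant 12 in Theorem 1 has not been optimised.

## 7 Conclusion

For a Gaussian reference, two moments of a frozen randomised encoder determine the Wasserstein distance to every test distribution in $\mathcal P_2$ up to an absolute factor. Under a global ceiling, the optimal factor for the standard Gaussian at small resolution $\delta$ is $\Theta(d\log(1/\delta))$. Both constructions use infinite-dimensional features, and both depend on the covariance term that kernel mean distances omit.

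## Appendix A: Proofs

Throughout, $W=W_2(\gamma,\nu)$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Using the same noise for two starting points gives

$$W_2(\gamma,\nu_s)\le e^{-s/\sigma^2}W. \tag{3}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *For $\nu\in\mathcal P_2$ there are functions $\ell_s(y)$ and vector fields $v_s(y)$, continuous on $(0,\infty)\times\mathbb R^d$, such that:*

*(a) $\int e^{\ell_s}d\gamma=1$;*

*(b) $\ell_s(y)\le d+V(y)$ and $\ell_s(y)\le d+|Ay|\,|v_s(y)|$;*

*(c) $\|v_s\|_{\gamma+\nu_s}\le3W$;*

*(d) for every $S>0$,*

$$\Bigl(\tfrac14-\tfrac12e^{-2S/\sigma^2}\Bigr)W^2\le3\int_0^S\!\!\int\ell_s\,d\nu_s\,ds .$$

*Proof. Construction.* By Brenier's theorem there is a convex $u:\mathbb R^d\to\mathbb R$ such that $(X,\nabla u(X))$, $X\sim\gamma$, is an optimal coupling of $\gamma$ and $\nu$. Put

$$\varphi=\tfrac12u-\tfrac14|x|^2,\qquad\varphi_s=P_{2s}\varphi,\qquad\psi_s(y)=\min_x\Bigl\{\varphi_s(x)+\tfrac12|x-y|^2\Bigr\}.$$

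We have $\|\nabla\varphi\|_\gamma=W/2$, so $\varphi\in L^2(\gamma)$ by the Poincaré inequality. Hence $\varphi_s(x)$ is smooth in $(s,x)$ for $s>0$. From $\nabla\varphi_s=e^{-2sA}P_{2s}\nabla\varphi$ we get $\|\nabla\varphi_s\|_\gamma\le W/2$, and $\nabla\varphi_s\to\nabla\varphi$ in $L^2(\gamma)$ as $s\to0$. Since $P_{2s}u$ is convex,

$$\nabla^2\varphi_s\succeq-\tfrac12e^{-4sA}\succeq-\tfrac12I. \tag{4}$$

The minimiser $x=T_s(y)$ is therefore unique and solves $y=x+\nabla\varphi_s(x)$. The map $T_s$ is a diffeomorphism of $\mathbb R^d$, smooth in $(s,y)$. Its Jacobian $(I+\nabla^2\varphi_s(x))^{-1}$ is symmetric, with eigenvalues $\lambda_i\in(0,2]$. Define

$$v_s(y)=y-T_s(y)=\nabla\psi_s(y)=\nabla\varphi_s(x),\qquad \ell_s(y)=\sum_i\log\lambda_i+V(y)-V(x).$$

*Parts (a)–(c).* Part (a) is the change of variables $x=T_s(y)$. Part (b) follows from $\log\lambda_i\le1$, $V(x)\ge0$ and $V(y)-V(x)\le\langle Ay,y-x\rangle$.

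The Jacobian of $v_s$ has eigenvalues $1-\lambda_i\in[-1,1)$, so $v_s$ is 1-Lipschitz. As $v_s(x+\nabla\varphi_s(x))=\nabla\varphi_s(x)$, this gives $|v_s(x)|\le2|\nabla\varphi_s(x)|$. Thus $\|v_s\|_\gamma\le W$. By (3), $\|v_s\|_{\nu_s}\le2W$, and (c) follows.

*A pointwise inequality.* Write $v=y-x$. The envelope theorem gives $\partial_s\psi_s(y)=2L\varphi_s(x)$. Moreover,

$$L\psi_s(y)=\sum_i(1-\lambda_i)-\langle Ay,v\rangle,\qquad L\varphi_s(x)=\sum_i(\lambda_i^{-1}-1)-\langle Ax,v\rangle,$$

and $V(y)-V(x)=\frac12\langle A(x+y),v\rangle$. Adding these,

$$(\partial_s+L)\psi_s(y)+3\ell_s(y)=\sum_i\theta(\lambda_i)+\tfrac12\langle Av,v\rangle,\qquad\theta(\lambda)=3\log\lambda-\lambda+\frac2\lambda-1 .$$

Now $\theta(1)=0$ and $\theta'(\lambda)=(\lambda-1)(2-\lambda)/\lambda^2$, so $\theta\ge0$ on $(0,2]$. Therefore

$$(\partial_s+L)\psi_s\ge-3\ell_s. \tag{5}$$

*Integration.* Let $(Y_s)$ be the Ornstein–Uhlenbeck process with $Y_0=\nabla u(X)$, and set

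$$F(s)=\mathbb E\psi_s(Y_s)-\int\varphi\,d\gamma=\int\psi_s\,d\nu_s-\int\varphi_s\,d\gamma .$$

For $0<r<S$, the field $\nabla\psi_s$ has linear growth uniformly in $s\in[r,S]$. So $F$ is finite, and the stochastic integral in Itô's formula for $\psi_s(Y_s)$ is a martingale. By (5),

$$F(r)-F(S)\le3\int_r^S\!\!\int\ell_s\,d\nu_s\,ds. \tag{6}$$

The upper bound $\ell_s\le d+V$ justifies exchanging the integrals, and also passing to the limit $r\to0$ on the right.

*Endpoints.* Since $\psi_S(y)-\varphi_S(x)\le\frac12|x-y|^2$ for all $x,y$, (3) gives $F(S)\le\frac12e^{-2S/\sigma^2}W^2$. For the other endpoint, (4) gives, for all $x,y$,

$$\psi_r(y)-\varphi_r(x)\ge\min_w\Bigl\{\langle\nabla\varphi_r(x),w\rangle-\tfrac14|w|^2+\tfrac12|x+w-y|^2\Bigr\}=\tfrac12|y-x|^2-|y-x-\nabla\varphi_r(x)|^2 .$$

Evaluate at $(X,Y_r)$ and take expectations. As $r\to0$, we have $Y_r\to Y_0$ and $\nabla\varphi_r(X)\to\frac12(Y_0-X)$ in $L^2$. Hence $\liminf_{r\to0}F(r)\ge\frac12W^2-\frac14W^2$. With (6) this proves (d). $\square$

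*Proof of Theorem 1.* By (a) and the entropy inequality, $\int\ell_s\,d\nu_s\le\mathrm{KL}(\nu_s\|\gamma)$. Letting $S\to\infty$ in (d) gives the right inequality.

Because $V$ is convex, the flow satisfies the evolution variational inequality [18, Chapter 11]: for every $\rho\in\mathcal P_2$ of finite entropy and almost every $s$,

$$\tfrac12\tfrac{d}{ds}W_2^2(\nu_s,\rho)\le\mathrm{KL}(\rho\|\gamma)-\mathrm{KL}(\nu_s\|\gamma).$$

Taking $\rho=\gamma$ and integrating gives the left inequality. $\square$

For later use, take $S=\sigma^2$ in (d). Since $\frac14-\frac12e^{-2}\ge\frac16$, part (a) yields

$$W^2\le18\int_0^{\sigma^2}\!\!\int\bigl(\ell_sf_s-e^{\ell_s}+1\bigr)\,d\gamma\,ds. \tag{7}$$

### A.2 Two elementary lemmas

We use Gelbrich's theorem [4] in the following form. The value $\mathrm{FAD}_g(\mu,\nu)$ is the squared $W_2$ distance between the Gaussian fits. It is also the minimum of $\mathbb E\|U-U'\|^2$ over pairs of random vectors with means and covariances $(m_\mu,\Sigma_\mu)$ and $(m_\nu,\Sigma_\nu)$. In particular, its square root satisfies the triangle inequality as a function of the two feature laws.

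**Lemma 2.** *Let $g$ take values in $L^2(\Omega)$, and put $M_\mu(\omega)=\mathbb E[g(X)(\omega)^2]$ for $X\sim\mu$. Then*

$$\mathrm{FAD}_g(\mu,\nu)\ge\int_\Omega\bigl(\sqrt{M_\mu}-\sqrt{M_\nu}\bigr)^2 .$$

*Proof.* Take an optimal pair $U,U'$. For each measurable $E\subset\Omega$, the number $\mathbb E\langle U,\mathbf 1_EU\rangle$ depends only on the mean and covariance of $U$. Hence $\mathbb EU(\omega)^2=M_\mu(\omega)$ almost everywhere, and likewise for $U'$. For each $\omega$, the triangle inequality gives $\mathbb E(U(\omega)-U'(\omega))^2\ge(\sqrt{M_\mu(\omega)}-\sqrt{M_\nu(\omega)})^2$. Integrate over $\omega$. $\square$

For $r\ge0$ and integers $k\ge0$, let

$$\eta(r)=r\log r-r+1,\qquad e_k(r)=\bigl(\sqrt{2^k+r-1}-\sqrt{2^k}\bigr)^2 .$$

**Lemma 3.** *We have $\sum_{k\ge0}e_k(r)\le C\eta(r)$. If $K\ge0$ and $\ell\le K$, then*

$$\ell r-e^\ell+1\ \le\ 30\sum_{0\le k\le K}e_k(r)\ \le\ 30(1+K)(\sqrt r-1)^2 .$$

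*Proof.* Write $e_k(r)=(r-1)^2/(\sqrt{2^k+r-1}+\sqrt{2^k})^2$. This shows that $e_k\le e_0=(\sqrt r-1)^2$, which gives the last inequality. It also shows that

$$\frac{(r-1)^2}{4(2^k+r)}\le e_k(r)\le\frac{(r-1)^2}{2^k+r}.$$

Summing the upper bound gives $\sum_ke_k(r)\le C(r-1)^2\log(2+r)/(1+r)$. The ratio of this expression to $\eta(r)$ extends continuously to $[0,\infty]$, so it is bounded.

For the remaining inequality, note that $\ell r-e^\ell+1\le\eta(r)$ for all $\ell$. If $r\le4$, then $\eta(r)\le(r-1)^2\le9e_0(r)$. If $r>4$, put $N=\min(K,\log_2r)$. The left side is at most $\min(Kr+1,r\log r)\le(1+N)r$. There are at least $(1+N)/2$ integers $k\in[0,N]$, and each has $e_k(r)\ge(r-1)^2/(8r)\ge r/15$. $\square$

### A.3 Proof of Theorem 2

Let $g$ be the encoder (1), with input drawn from $\nu$. Given $(j,k)$, the point $y$ has density $\beta_{jk}=1+2^{-k}(f_{s_j}-1)$ with respect to $\gamma$. The intervals $(s_j,2s_j]$ partition $(0,\sigma^2]$. By the semigroup property,

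$$M_\nu(t,k,z)=\mathbf 1\{k\le K(z)\}\,\bigl(2^k+f_t(z)-1\bigr),\qquad M_\gamma(t,k,z)=\mathbf 1\{k\le K(z)\}\,2^k .$$

*Second moments.* The integral of $M_\nu$ is at most

$$\sigma^2\int2^{K+1}d\gamma+\int_0^{\sigma^2}\!\!\int(K+1)\,d\nu_t\,dt .$$

The first term is finite because $\gamma\propto e^{-V}$ and $\log2<1$. For $\nu=\delta_x$ the second is $O(1+|x|^2)$. So $g$ is an encoder.

*Lower bound.* Lemma 1(b) says that $\ell_t(z)\le K(z)$. Lemmas 2 and 3, followed by (7), give

$$\mathrm{FAD}_g(\gamma,\nu)\ge\int_0^{\sigma^2}\!\!\int\sum_{0\le k\le K(z)}e_k(f_t(z))\,d\gamma(z)\,dt\ \ge\ \frac{W^2}{540}.$$

*Upper bound.* Draw $(j,k)$ and the sign as in (1), and draw $y\sim\gamma$ independently. Put

$$U=\pm q_{jk}^{-1/2}\Psi_{jk}(y),\qquad U'=\sqrt{\beta_{jk}(y)}\;U .$$

Both vectors are centred, as are the encoded distributions. Their covariances are $\Sigma_\gamma$ and $\Sigma_\nu$ respectively. Since $\|\Psi_{jk}(y)\|^2\le2^ks_j$ and $2^k(\sqrt{\beta_{jk}}-1)^2=e_k(f_{s_j})$, Lemma 3 gives

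$$\mathrm{FAD}_g(\gamma,\nu)\le\mathbb E\|U-U'\|^2\le\sum_js_j\int\sum_ke_k(f_{s_j})\,d\gamma\le C\sum_js_j\,\mathrm{KL}(\nu_{s_j}\|\gamma).$$

Relative entropy decreases along the flow. Comparing the $j$th term with the integral over $[s_j/2,s_j]$ bounds the last sum by $2\int_0^\infty\mathrm{KL}(\nu_s\|\gamma)\,ds$. By Theorem 1 this is at most $W^2$. Dividing $g$ by $\sqrt C$ completes the proof. $\square$

### A.4 Proof of Theorem 3(i)

Let $g$ be the encoder (2), and assume $W^2\ge\delta^2d$.

*Lipschitz constant.* The Hellinger distance between Gaussians of equal covariance gives

$$\bigl\|\sqrt{p_s(x,\cdot)}-\sqrt{p_s(x',\cdot)}\bigr\|_\gamma^2=2-2\exp\Bigl(-\frac{|x-x'|^2}{8(e^{2s}-1)}\Bigr)\le\frac{|x-x'|^2}{8s}.$$

Hence

$$\operatorname{Lip}(g)^2\le1+\tfrac18\sum_{j=1}^J\bigl(d+R^22^{-j/2}\bigr)\le CdJ. \tag{8}$$

*Reduction to Hellinger distances.* Let $\tau_s=(\sqrt{f_s}-1)^2\gamma$, and let $h_s^2$ be its total mass. Then $\tau_s\le\gamma+\nu_s$, and $h_s$ is non-increasing by data processing. Apply Lemma 3 pointwise with $K=d+|y||v_s(y)|$ and insert the result in (7):

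$$W^2\le C\int_0^1\!\!\int\bigl(d+|y||v_s(y)|\bigr)\,d\tau_s(y)\,ds .$$

Split $|y|\le2R+(|y|-2R)_+$, and put $D=\bigl|\|b\|_\nu-\|b\|_\gamma\bigr|$. A sample from $\nu_s$ has the form $e^{-s}Y+\sqrt{1-e^{-2s}}Z$ with $Y\sim\nu$ and $Z\sim\gamma$. Its norm exceeds $2R$ by at most $b(Y)+b(Z)$. Thus

$$\|(|y|-2R)_+\|_{\gamma+\nu_s}\le\|b\|_\nu+2\|b\|_\gamma\le D+3\|b\|_\gamma .$$

Gaussian concentration, $\gamma(|x|>\sqrt d+t)\le e^{-t^2/2}$, gives $\|b\|_\gamma^2\le2e^{-J}$. By Cauchy–Schwarz and Lemma 1(c),

$$W^2\le C\Bigl(d\int_0^1h_s^2\,ds+WR\int_0^1h_s\,ds+WD+We^{-J/2}\Bigr).$$

*Discarding small scales.* Since $h_s^2\le2$, the last term and the parts of the integrals over $(0,2^{-J})$ total at most $C(d2^{-J}+W\sqrt d\,2^{-J/2})$. Choose $J=\lceil\log_2(C'/\delta^2)\rceil$ with $C'$ a large absolute constant. This total is then at most $W^2/2$. Absorb it on the left and apply Young's inequality to the remaining terms containing $W$. Using $(\int_a^1h_s\,ds)^2\le2\int_a^1\sqrt s\,h_s^2\,ds$ and the monotonicity of $h_s$, we obtain

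$$W^2\le C\Bigl(D^2+\int_{2^{-J}}^1\bigl(d+R^2\sqrt s\bigr)h_s^2\,ds\Bigr)\le C\Bigl(D^2+\sum_{j=1}^Jw_j^2h_{s_j}^2\Bigr).$$

By Lemma 2, the last bracket is at most $\mathrm{FAD}_g(\gamma,\nu)$. By (8), the encoder $g/\operatorname{Lip}(g)$ has distortion at most $CdJ\le Cd\log(1/\delta)$. $\square$

### A.5 Proof of Theorem 3(ii)

We first construct distributions that are far from $\gamma$ but almost invisible to polynomials. The use of Poisson summation follows the smoothing argument for lattice Gaussians in [22].

**Lemma 4.** *Let $\gamma=\mathcal N(0,I_d)$, let $n\ge2d$ be an integer, and put $\epsilon_n=6\cdot4^{-n}$. There is a random $\nu\in\mathcal P_2$ with $\mathbb E\nu\le2\gamma$, every realisation of which satisfies $W_2^2(\gamma,\nu)\ge cd^2/n$ and*

$$\bigl|\,\|Q\|_\nu^2-\|Q\|_\gamma^2\,\bigr|\le\epsilon_n\|Q\|_\gamma^2\qquad\text{for all polynomials $Q$ of degree at most $n$.} \tag{9}$$

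*Proof.* Let $\omega_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball, and put $\rho=60\sqrt n$. By the Minkowski–Hlawka theorem [23], there is a lattice packing of balls with density at least $2^{-d}$. After scaling, this gives a lattice $\Gamma$ with minimal distance $\rho$ and covolume at most $\omega_d\rho^d$. The lattice

$$\Lambda=\{x:\langle x,\xi\rangle\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma\}$$

then has covolume $a\ge(2\pi)^d/(\omega_d\rho^d)$. Writing $\gamma(x)$ for the Gaussian density, define

$$\tilde\nu_z=a\sum_{x\in\Lambda+z}\gamma(x)\,\delta_x .$$

For $z$ uniform in a fundamental domain, $\mathbb E\tilde\nu_z=\gamma$.

*Polynomials.* Let $\partial$ be the derivative in a unit direction and $\partial^*$ its adjoint in $L^2(\gamma)$. Then $\partial(Q\sqrt\gamma)=\frac12(\partial Q-\partial^*Q)\sqrt\gamma$. On polynomials of degree at most $m$, the Hermite expansion shows that $\partial$ and $\partial^*$ have norm at most $\sqrt{m+1}$. They raise the degree by at most one. Hence, for $\deg Q\le n$ and $i\le n$,

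$$\|\partial^i(Q\sqrt\gamma)\|_{L^2(dx)}\le(2n)^{i/2}\|Q\|_\gamma .$$

The Leibniz rule gives $\|\partial^n(Q^2\gamma)\|_{L^1(dx)}\le(8n)^{n/2}\|Q\|_\gamma^2$. So the Fourier transform of $Q^2\gamma$ at $\xi$ has modulus at most $(\sqrt{8n}/|\xi|)^n\|Q\|_\gamma^2$.

By volume comparison, at most $(5\cdot2^i)^d$ points of $\Gamma$ satisfy $2^i\rho\le|\xi|<2^{i+1}\rho$. Poisson summation now gives, for every $z$ and $Q\neq0$,

$$\left|\frac{\int Q^2d\tilde\nu_z}{\|Q\|_\gamma^2}-1\right|\le\sum_{i\ge0}(5\cdot2^i)^d\Bigl(\frac{\sqrt8}{60\cdot2^i}\Bigr)^n\le2\cdot4^{-n}\le\frac18. \tag{10}$$

Let $\nu$ be $\tilde\nu_z$ divided by its mass. Applying (10) both to $Q$ and to the constant 1 gives (9) and $\mathbb E\nu\le2\gamma$.

*Distance from $\gamma$.* By (10) with $Q=1$, we have $\sum_{x\in\Lambda}\gamma(x+w)\le9/(8a)$ for all $w$. The $r$-neighbourhood of $\Lambda+z$ therefore has $\gamma$-measure at most

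$$\frac{9\,\omega_dr^d}{8a}\le\frac98\Bigl(\frac{er\rho}{d}\Bigr)^d .$$

For $r=d/(3e\rho)$ this is less than $1/2$. Every coupling thus moves half the mass by at least $r$, and $W_2^2\ge r^2/2=cd^2/n$. $\square$

*Reduction to a Lipschitz map.* Let $g$ obey the global ceiling, and let $m_x,\Sigma_x$ be the mean and covariance of $g(x)$. The Araki–Yamagami inequality [24] states that $\||S|-|S'|\|_{\rm HS}\le\sqrt2\|S-S'\|_{\rm HS}$ for Hilbert–Schmidt operators $S,S'$. The covariance term of $\mathrm{FAD}_g(\delta_x,\delta_{x'})$ is the infimum of $\|S-S'\|_{\rm HS}^2$ over $S^*S=\Sigma_x$ and $S'^*S'=\Sigma_{x'}$. The ceiling therefore gives

$$\|m_x-m_{x'}\|^2+\|\Sigma_x^{1/2}-\Sigma_{x'}^{1/2}\|_{\rm HS}^2\le2|x-x'|^2 .$$

Replace $g(x)$ by $G(x)=m_x+\Sigma_x^{1/2}\zeta$, where $\zeta$ is a white noise on the feature space, independent of the input. This changes no value of FAD. Moreover, $G$ is a $\sqrt2$-Lipschitz map from $\mathbb R^d$ into the Hilbert space of square-integrable feature-valued functions of $\zeta$. Its expansion $G=\sum_\alpha G_\alpha H_\alpha$ in orthonormal Hermite polynomials satisfies

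$$\sum_\alpha|\alpha|\,\|G_\alpha\|^2=\sum_{i=1}^d\|\partial_iG\|_\gamma^2\le2d. \tag{11}$$

*One scale.* Fix $n\ge2d$ and split $G=G_{\le n}+G_{>n}$ by degree. Choose a realisation $\nu^{(n)}$ in Lemma 4 with $\|G_{>n}\|_{\nu^{(n)}}^2\le2\|G_{>n}\|_\gamma^2$.

Let $H$ be the vector of the $H_\alpha$ with $1\le|\alpha|\le n$, and write $G_{\le n}(x)=G_0+\mathcal GH(x)$. The random operator $\mathcal G$ has $\mathbb E\|\mathcal G\|_{\rm HS}^2\le2d$ by (11). Under $\gamma$, the vector $H$ is centred with identity covariance. By (9), the second-moment matrix of $(1,H)$ under $\nu^{(n)}$ is within $\epsilon_n$ of the identity in operator norm. So the mean $m$ and covariance $S$ of $H$ under $\nu^{(n)}$ satisfy

$$|m|\le\epsilon_n,\qquad\|S^{1/2}-I\|_{\rm op}\le\|S-I\|_{\rm op}\le2\epsilon_n .$$

Let $N$ be a standard normal vector independent of $\zeta$. The vectors $G_0+\mathcal GN$ and $G_0+\mathcal G(m+S^{1/2}N)$ have the first two moments of $G_{\le n}$ under $\gamma$ and $\nu^{(n)}$ respectively. Hence $\mathrm{FAD}_{G_{\le n}}(\gamma,\nu^{(n)})\le10d\epsilon_n^2$. The triangle inequality gives

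$$\mathrm{FAD}_g(\gamma,\nu^{(n)})^{1/2}\le\|G_{>n}\|_\gamma+\sqrt{10d}\,\epsilon_n+\|G_{>n}\|_{\nu^{(n)}}\le3\|G_{>n}\|_\gamma+\sqrt{10d}\,\epsilon_n. \tag{12}$$

*Summing over scales.* Take $n_j=2^jd$ for $1\le j\le J$. For each $\alpha$, the $n_j$ smaller than $|\alpha|$ sum to at most $2|\alpha|$. So (11) gives $\sum_jn_j\|G_{>n_j}\|_\gamma^2\le4d$, and (12) yields

$$\sum_{j=1}^Jn_j\,\mathrm{FAD}_g(\gamma,\nu^{(n_j)})\le Cd .$$

For some $j$, the distribution $\nu=\nu^{(n_j)}$ therefore satisfies

$$\mathrm{FAD}_g(\gamma,\nu)\le\frac{Cd}{Jn_j},\qquad W_2^2(\gamma,\nu)\ge\frac{cd^2}{n_j}\ge c\,2^{-J}d .$$

Choose $J=\lfloor\log_2(c/\delta^2)\rfloor$, which is at least $\log(1/\delta)$ for $\delta\le\delta_0$. Then $\nu$ is admissible at resolution $\delta$, and $\operatorname{Dist}_\delta(g)\ge cdJ$. $\square$

### A.6 Proof of Proposition 1 and of the remarks in Sections 5 and 6

*Proposition 1.* Take $\nu=(1-\varepsilon)\gamma+\varepsilon\delta_o$ with $|o|^2=4d/\varepsilon$. Comparing second moments gives $W\ge\sqrt\varepsilon\,|o|-\sqrt d=\sqrt d$. Means are linear in the distribution, so

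$$\mathrm{MMD}^2(\gamma,\nu)=\varepsilon^2\,\mathrm{MMD}^2(\gamma,\delta_o)\le\varepsilon^2(|o|^2+d)\le5\varepsilon d .\qquad\square$$

*Rank-1 contamination.* Any ball of radius $r$ has standard Gaussian measure at most $\omega_dr^d(2\pi)^{-d/2}\le(er^2/d)^{d/2}$. Take $r^2=(d/e)(\varepsilon/2)^{2/d}$. At least $\varepsilon/2$ of the mass sent to $o$ then comes from distance at least $r$. Thus $W^2\ge\varepsilon r^2/2$, which is at least $c\varepsilon d$ when $\varepsilon\ge e^{-d}$.

*Number of coordinates.* With $m$ output coordinates, FAD depends on $m(m+3)/2$ linear statistics of $\nu$. By Carathéodory's theorem for integrals, some $\nu$ with $N\le(m+2)^2/2$ atoms matches all those of $\gamma$, and so has zero FAD. The bound on balls gives

$$W^2\ge\frac d{2e}(2N)^{-2/d}\ge\frac d{2e}(m+2)^{-4/d}.$$

Finite distortion forces this to be smaller than $\delta^2d$, so $m+2>(2e\delta^2)^{-d/4}$.

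*Two-point reference.* If the two points $x,x'$ have masses $p$ and $1-p$, the encoded mean is affine in $p$, and the covariance is

$$p\Sigma_x+(1-p)\Sigma_{x'}+p(1-p)(m_x-m_{x'})^{\otimes2}.$$

Realise it as a sum of three fixed independent centred Gaussian vectors with coefficients $\sqrt p$, $\sqrt{1-p}$ and $\sqrt{p(1-p)}$. These coefficients are smooth at $p=1/2$, so changing $p$ by $t$ gives $\mathrm{FAD}_g=O(t^2)$.
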